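\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}

\title{\bf Forests That Predict a Curve Are Gaussian\\ under Every Splitting Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Random forests for survival and quantile regression predict a whole curve, and inference for that curve rests on a Gaussian approximation. With continuous features, such approximations have required honest or nonadaptive trees, or an unverified lower bound on the first order projection of a tree. In this work, we prove such a lower bound for every splitting rule. It follows from a distribution-free inequality for weighted empirical curves whose weights depend arbitrarily on the responses. As a result, subsampled random survival forests and quantile regression forests with small leaves are asymptotically Gaussian in any fixed dimension, jointly over time and test points. Subsamples may be as large as $n/\mathrm{polylog}(n)$, and $\mathrm{polylog}(n)$ trees suffice. The same holds at a given test point for the global censored quantile random forest of Zhou and Peng, when its leaves are moderately large and shrink. We obtain asymptotically exact simultaneous confidence bands for the mean prediction and a consistent covariance estimator. Working with the whole curve is essential: a forest covered by our theorem can have a chi-square limit at a single time point.
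\end{abstract}

\section{Introduction}

Questions about a time to event are rarely answered by one number. Forests for such data therefore return a curve: a distribution function (Meinshausen, 2006), a cumulative hazard (Ishwaran et al., 2008), or a quantile process, as in the global censored quantile random forest (GCQRF) of Zhou and Peng (2024). All three follow Breiman (2001) in using the same responses to choose the splits and to make the prediction. This double use is the main obstacle to describing how the predicted curve varies from sample to sample.

Distribution theory for forests starts from Mentch and Hooker (2016), who viewed a forest grown on subsamples of size $s$ as a U-statistic of degree $s$. The forest is close to Gaussian when the first order projection of a tree is not too small (Wager and Athey, 2018; Peng et al., 2022). Much is now known about the higher order terms of processes and high dimensional vectors (Heilig and Nolan, 2001; Song et al., 2019; Minsker and Yao, 2026). In particular, Ritzwoller and Syrgkanis (2026) bound them by $s/n$ up to logarithms. These results give a Gaussian approximation only after the first order projection has been bounded from below.

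For trees, this lower bound has been obtained by separating the partition from the responses that are averaged. The trees are either honest (Wager and Athey, 2018; Athey et al., 2019; N\"af et al., 2023; Ritzwoller and Syrgkanis, 2026) or nonadaptive (Peng et al., 2022; Neumeyer et al., 2025). Without this separation, a response acts on the prediction both directly and through the splits, and the two effects may cancel. Bladt and Lemvig (2026) prove a functional limit theorem for adaptive trees when the features take finitely many values, so that the partition is eventually deterministic. Formentini et al.\ (2022) construct bands for the mean of a random survival forest, taking Gaussianity as a working hypothesis.

The closest work is Zhou and Peng (2024). They prove weak convergence of a finite randomized forest around its mean, and they measure the first order projection by $r_{1n}^2$, its \emph{largest variance along the curve}. Their conditions on this projection are not verified for adaptive trees, and their subsampling condition forces $s=o(n^{1/3})$. They leave estimation of the covariance function open.

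We show that taking the largest variance along the curve removes the need for honesty. A predicted distribution function or hazard jumps at the responses in the leaf. The direct effect of a response is therefore a jump, and no change in the splits can cancel a jump, because the curve is nondecreasing. This gives
\begin{equation}\label{eq:intro}
 s\,r_{1n}^2\ \ge\ \nu^2/256,
\end{equation}
where $\nu$ measures the overlap between the weights of two trees. The inequality requires nothing of the features or of the learner beyond nonnegative weights with sum at most one. For axis-aligned trees with small leaves, $1/\nu$ is at most polylogarithmic for geometric reasons. To our knowledge, the resulting Theorem~\ref{thm:forest} is the first Gaussian approximation for survival or quantile regression forests with continuous features and unmodified greedy splits.

GCQRF averages quantile functions, whose jumps are not located at the responses, so it needs a different argument. A quantile process has many nearly uncorrelated increments, and the choice of a leaf carries only $O(\log n)$ bits. That is too little to cancel the direct effect in all of the increments.

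Section~\ref{sec:model} describes the forests, and Section~\ref{sec:prelim} sets up the notation for U-processes. Section~\ref{sec:theory} contains the main results and shows in what sense they are sharp. Section~\ref{sec:bands} constructs confidence bands, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplement that follows the references.

\section{Forests with Process-Type Predictions}\label{sec:model}

Let $Z_i=(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be i.i.d. Here $Y=\min(T,T_c)$ and $\delta=I(T\le T_c)$ for an event time $T$ and a censoring time $T_c$. Complete data correspond to $\delta\equiv1$.

Draw $B$ subsamples independently, each uniformly among the subsets of size $s$. On each, grow a tree with at most $s$ splits of the form $x_j\le c$, using fresh auxiliary randomness $\omega$. A \emph{splitting rule} is any measurable way of doing so. It may use all responses and censoring indicators in the subsample, and it may change with $n$. Examples are CART, log-rank splitting and the integrated quantile loss of GCQRF, with any \texttt{mtry}.

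At a test point $x$, a tree reports a curve computed from the leaf that contains $x$, and the forest averages the $B$ curves. We consider two kinds of curves.

\emph{Weighted curves.} These have the form
\begin{equation}\label{eq:weighted}
 h(t)=\sum_{i=1}^s W_i\,I(Y_i\le t),\qquad 0\le W_i\le\delta_i,\qquad \sum_{i=1}^sW_i\le1 .
\end{equation}
Examples are the empirical distribution function of the leaf, its Kaplan--Meier distribution function, and $1-e^{-\widehat\Lambda}$ for its Nelson--Aalen estimator $\widehat\Lambda$. If a leaf has at most $k$ events, then $\widehat\Lambda/(1+\log k)$ is another example. Thus \eqref{eq:weighted} covers subsampled quantile regression forests and, after rescaling, subsampled random survival forests.

\emph{Quantile curves.} GCQRF uses
\begin{equation}\label{eq:quantile}
 h(\tau)=\inf\{t:e^{-\widehat\Lambda(t)}\le1-\tau\},\qquad \tau\in[\tau_L,\tau_U],
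\end{equation}
where $0<\tau_L<\tau_U<1$. When the set is empty, the largest response in the leaf is reported.

\section{Preliminaries}\label{sec:prelim}

\subsection{Forests as Randomized Incomplete U-Processes}

Let $h(v)=h(Z_1,\dots,Z_s,\omega;v)\in[0,1]$ be a kernel indexed by $v\in V$. We let $\omega$ include a random shuffle of the subsample, so that the observations play symmetric roles. Write $\theta(v)=\E h(v)$, and let $\widehat h$ be the average of $h$ over the $B$ subsamples. This average is a randomized incomplete infinite degree U-process (IDUP). Our object of study is
\[
 \HH=\widehat h-\theta .
\]
For a kernel $f$, let $Uf$ be its average over $\omega$ and over all subsamples. Thus $Uh$ is the conditional expectation of $\widehat h$ given the data.

Throughout, $n\ge3$, $\ell=\log n$, and $\|\cdot\|$ is the supremum norm on $V$. The suprema that appear are assumed measurable. The letters $c,C$ denote positive constants that may change from line to line.

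\subsection{The First Order Projection}

Put $g(z;v)=\E\{h(v)\mid Z_1=z\}-\theta(v)$ and
\[
 \zeta_1(v,v')=\E\, g(Z;v)g(Z;v'),\qquad \zeta_s(v,v')=\Cov\{h(v),h(v')\},\qquad r_{1n}^2=\sup_v\zeta_1(v,v).
\]
Let $\GG$ be the centered Gaussian process with covariance
\[
 \Sigma=\frac{s^2}{n}\,\zeta_1+\frac1B\,\zeta_s .
\]
Its two terms account for the sampling of the data and for the finite number of trees. Define
\[
 \sigma^2=\sup_v\Sigma(v,v),\qquad m=\min(n/s,\,B).
\]
The Hoeffding decomposition gives $\Var(Uf)\le(s/n)\Var f$ and $s\zeta_1(v,v)\le\zeta_s(v,v)\le1/4$. Hence
\begin{equation}\label{eq:sigma}
 s\,r_{1n}^2/m\ \le\ \sigma^2\ \le\ 1/m .
\end{equation}

\section{Theoretical Studies}\label{sec:theory}

\subsection{Gaussian Approximation of Randomized Incomplete IDUPs}

We first reduce the problem to a lower bound on $r_{1n}$. The reduction must tolerate indices at which the variance is degenerate, since adaptive trees can produce them.

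\begin{assumption}[Bracketing]\label{as:bracket}
There is $a\ge1$ such that, for every $\eta\in(0,1]$, $V$ can be partitioned into at most $(n/\eta)^a$ cells, on each of which $\E\sup_{v,v'}|h(v)-h(v')|\le\eta$.
\end{assumption}

Every nondecreasing curve satisfies this with $a=1$: take the cells $\{v:j\eta\le\theta(v)<(j+1)\eta\}$. Put $L=a\ell$ and
\begin{equation}\label{eq:eps}
 \eps=\Big(\frac{L^5}{m\sigma}\Big)^{1/7}\ \le\ \Big(\frac{L^{10}}{m\,s\,r_{1n}^2}\Big)^{1/14},
\end{equation}
where the inequality follows from \eqref{eq:sigma}.

\begin{theorem}[Gaussian Approximation]\label{thm:gauss}
Suppose Assumption~\ref{as:bracket} holds and $\sigma>0$. There is a universal constant $C$ such that, with $\gamma=C\eps$,
\begin{equation}\label{eq:kolm}
 \sup_u\big|\Pr(\|\HH\|\le u)-\Pr(\|\GG\|\le u)\big|\le\gamma .
\end{equation}
Moreover, for all bounded functions $f_1,f_2$ on $V$,
\begin{equation}\label{eq:corridor}
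\begin{split}
 \Pr(f_1+\gamma\sigma\le\GG\le f_2-\gamma\sigma)-\gamma
 &\le\Pr(f_1\le\HH\le f_2)\\
 &\le\Pr(f_1-\gamma\sigma\le\GG\le f_2+\gamma\sigma)+\gamma .
\end{split}
\end{equation}
\end{theorem}

We call the forest \emph{asymptotically Gaussian} when $\eps\to0$. The covariance need not converge. If $\GG/\sigma$ does converge weakly to a tight limit, then $\HH/\sigma$ converges weakly to the same limit. Indeed, \eqref{eq:corridor} covers finite intersections of balls, and these determine weak convergence to a separable law (Billingsley, 1999, Section~2).

Theorem~\ref{thm:gauss} follows the approach of Song et al.\ (2019) and Ritzwoller and Syrgkanis (2026), with the largest variance in place of the smallest. The main contribution lies in the lower bounds below.

\subsection{The First Order Projection of a Weighted Curve}

\begin{assumption}[Continuous Event Times]\label{as:cont}
$\Pr(Y=t,\delta=1)=0$ for every $t$.
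\end{assumption}

Let $h$ be any curve of the form \eqref{eq:weighted}, not necessarily produced by a tree. Put $w(z)=\E(W_1\mid Z_1=z)$ and define two measures on the real line by
\[
 \theta(E)=s\,\E\{w(Z)I(Y\in E)\},\qquad \nu(E)=s\,\E\{w(Z)^2I(Y\in E)\}.
\]
The first has the mean curve $\theta(t)$ as its distribution function. The total mass of the second is $s$ times the expected product of the weights given to an observation by two trees whose subsamples share only that observation.

\begin{theorem}[Projection Inequality]\label{thm:proj}
Under Assumption~\ref{as:cont}, every weighted curve satisfies
\[
 \nu\{t:\ s\,\zeta_1(t,t)\le u^2\}\le16\,u\qquad\text{for all }u>0 .
\]
In particular, $\sup_{t\in\mathcal T}s\,\zeta_1(t,t)\ge\nu(\mathcal T)^2/256$ for every Borel set $\mathcal T$.
\end{theorem}

The overlap $\nu(\mathbb R)$ is essentially the quantity through which Wager and Athey (2018) bound the projection of an honest tree. For honest trees, $s\zeta_1$ is at least of order $\nu$. Theorem~\ref{thm:proj} says that giving up honesty costs at most a square, provided one looks along the whole curve.

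\begin{corollary}[Arbitrary Learners]\label{cor:any}
Under Assumption~\ref{as:cont}, an ensemble of weighted curves indexed by $V=\mathcal T$ has
\[
 \eps\le C\big\{\ell^{10}/(m\,\nu(\mathcal T)^2)\big\}^{1/14}
\]
with a universal $C$. If $\theta(\mathcal T)$ is bounded away from zero, $B\ge n/s$ and $s^3\ell^{10}/n\to0$, then the ensemble is asymptotically Gaussian, for any learner and any feature space.
\end{corollary}

The last claim uses $\nu(\mathcal T)\ge\theta(\mathcal T)^2/s$, which is the Cauchy--Schwarz inequality.

\subsection{Asymptotics of Survival and Quantile Regression Forests}

For trees, the overlap is much larger than $1/s$.

\begin{assumption}[Features]\label{as:feat}
$X$ has a density on $[0,1]^p$ bounded by $C_0$, and $\Pr(X\in R,\delta=1)\ge c_0\,\mathrm{vol}(R)$ for every box $R$. Here $p$, $C_0$ and $c_0>0$ are fixed.
\end{assumption}

\begin{assumption}[Leaf Size]\label{as:leaf}
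Every leaf contains at most $k$ uncensored observations.
\end{assumption}

Assumption~\ref{as:leaf} is the usual stopping rule. Algorithm~1 of Zhou and Peng (2024) satisfies it with $k=\max(\texttt{nodesize},2\,\texttt{nodesizeMin})$. We write $\theta_x$ for the measure $\theta$ at the test point $x$.

\begin{theorem}[Forests with Arbitrary Splitting Rules]\label{thm:forest}
Suppose Assumptions~\ref{as:cont}--\ref{as:leaf} hold, and each leaf reports a weighted curve supported on its own observations. The following hold for every splitting rule.
\begin{enumerate}
\item Let $V=\mathcal X_0\times\mathcal T$, where $\mathcal X_0\subset[0,1]^p$ and $\mathcal T$ is an interval. Put $\mu=\sup_{x\in\mathcal X_0}\theta_x(\mathcal T)$. Then Assumption~\ref{as:bracket} holds with $a$ depending only on $p$, and
\[
 \min(\eps,1)\le C\Big\{\frac{(k+\ell)^2\,\ell^{2p+10}}{\mu^4}\Big(\frac sn+\frac1B\Big)\Big\}^{1/14},
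\]
where $C$ depends only on $p,c_0,C_0$.
\item Fix $x$ and suppose $m\ge(k+\ell)^2\ell^{2p+13}$. There are sets $E_n$ with $\theta_x(E_n)\to0$ such that $\HH(x,t)/\{\Var\GG(x,t)\}^{1/2}$ converges to $N(0,1)$ in Kolmogorov distance, uniformly over $t\notin E_n$.
\end{enumerate}
\end{theorem}

For $\mathcal T=\mathbb R$, a quantile regression forest has $\mu=1$. For the censored curves of Section~\ref{sec:model}, suppose that $s\to\infty$ and that splits leave an event in each child, as in random survival forests and GCQRF. Then $1/\mu=O\{(k+\ell)\ell^p(1+\log k)\}$, as shown in the supplement.

Consequently, when $k$ is at most polylogarithmic, there is a constant $b$ such that the whole predicted surface is asymptotically Gaussian whenever
\[
 s\le n/\log^bn\qquad\text{and}\qquad B\ge\log^bn .
\]
The theorem does not require honest or balanced splits, shrinking leaves, smoothness in $x$, or independent censoring.

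\subsection{Asymptotics of Global Censored Quantile Random Forests}

Theorem~\ref{thm:forest} applies to the trees of GCQRF without modification if their Nelson--Aalen curves are averaged and then inverted. GCQRF itself inverts first and averages afterwards. For that estimator, fix $x$ and let $P_x$ be the conditional law of $(Y,\delta)$ given $X=x$.

\begin{assumption}[Conditional Law]\label{as:law}
$Y$ takes values in $[0,1]$. Given $X=x$, the times $T$ and $T_c$ are independent, and $T$ has a continuous distribution with quantile function $Q$ and cumulative hazard $\Lambda$. The function $\Lambda$ is twice continuously differentiable with $\Lambda'>0$ near $[Q(\tau_L),Q(\tau_U)]$. Also, $P_x(Y\ge t^*)>0$ for some $t^*>Q(\tau_U)$.
\end{assumption}

\begin{assumption}[Large and Shrinking Leaves]\label{as:shrink}
$k\ge\ell^{4p+8}$. There is a set $\mathcal N=\mathcal N_n$ such that $P_{x'}$ is within $k^{-3}$ of $P_x$ in total variation for all $x'\in\mathcal N$. With probability at least $1-k^{-3}$, the leaf of $x$ lies in $\mathcal N$ and has at least $k/C_1$ observations, where $C_1$ is fixed.
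\end{assumption}

For example, with uniform features, regular random-split trees have leaves of polynomially small diameter outside an event of polynomially small probability. The proof of this in Wager and Athey (2018) does not use honesty. If $x'\mapsto P_{x'}$ is H\"older in total variation, such trees satisfy Assumption~\ref{as:shrink} for $\ell^{4p+8}\le k\le s^c$, with $c>0$ small.

\begin{theorem}[Quantile-Averaging Forests]\label{thm:gcqrf}
Suppose Assumptions~\ref{as:feat}--\ref{as:shrink} hold, and the trees report \eqref{eq:quantile} on $V=[\tau_L,\tau_U]$. For every such splitting rule and all large $n$,
\[
 s\,r_{1n}^2\ge\frac{c}{k\,\ell^{2p+2}},\qquad\text{and hence}\qquad
 \eps\le C\Big\{k\,\ell^{2p+12}\Big(\frac sn+\frac1B\Big)\Big\}^{1/14}.
\]
The constants do not depend on the splitting rule.
\end{theorem}

With polylogarithmic $k$, this again permits $s=n/\mathrm{polylog}(n)$, and no hypothesis on the projection remains to be checked.

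\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Let $s=\lfloor n^\beta\rfloor$ with $1/3<\beta<1$, and let $B\ge n^2$. Let $Y$ be uncensored, uniform on $[0,1]$ and independent of $X$.
\begin{enumerate}
\item Let $X$ be uniform on $[0,1]^2$ and $x=(1/2,1/2)$. There is a splitting rule with one observation per leaf whose quantile regression forest satisfies
\[
 \frac ns\,\HH(x,1/2)\rightsquigarrow\frac{1-\chi_1^2}{4\sqrt e},\qquad \theta(x,1/2)\to\frac{1+e^{-1/2}}2 .
\]
\item Let $X$ be a random sign. There is a weighted curve on $\mathcal T=[0,1]$, with $\theta(\mathcal T)$ bounded away from zero, such that $s\,r_{1n}^2\asymp\nu(\mathcal T)^2\asymp s^{-2}$ and the left side of \eqref{eq:kolm} tends to one.
\end{enumerate}
\end{proposition}

The forest in part 1 is asymptotically Gaussian as a process, by Theorem~\ref{thm:forest}. At $t=1/2$, its fluctuation is of smaller order and is not Gaussian. Thus the exceptional sets $E_n$ cannot be removed, and no theorem of this generality holds for a prespecified scalar prediction. Part 2 shows that the square in Theorem~\ref{thm:proj} and the exponent $1/3$ in Corollary~\ref{cor:any} are optimal.

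The range of $s$ in Theorem~\ref{thm:forest} is also optimal up to logarithms. For $p=k=1$ and complete data, midpoint splits give the nearest neighbor rule, with $\nu(\mathbb R)=s/(2s-1)$. If $s\asymp n$, Theorem~\ref{thm:proj} keeps $\sigma$, and hence $\Pr(\|\GG\|>1)$, away from zero. But $\|\HH\|\le1$ always.

\section{Simultaneous Confidence Bands}\label{sec:bands}

The law of $\GG$ depends on the splitting rule in an unknown way. It can be estimated from disjoint groups of data, in the spirit of subsampling (Politis and Romano, 1994), at the cost of $B$ further trees. Let $2\le M\le m/6$, with $2M$ dividing $n$ and $B$.

\medskip
\noindent\textbf{Algorithm 1} (Band and covariance estimate).
\begin{enumerate}
\item Divide the data into $2M$ groups of equal size, without regard to their values, and pair the groups.
\item For the $r$-th pair, draw $B/(2M)$ independent subsets of size $s$ from $\{1,\dots,n/(2M)\}$. For each subset, grow one tree in each of the two groups, with independent $\omega$. Call the resulting forests $\widehat h_r$ and $\widehat h_r'$.
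\item Put $D_r=(\widehat h_r-\widehat h_r')/(2\sqrt M)$. Let $\widehat c$ be the $\lceil(1-\alpha)M\rceil$-th smallest of the $\|D_r\|$.
\item Report the band $\widehat h\pm\widehat c$ and the estimate $\widehat\Sigma(v,v')=M^{-1}\sum_rD_r(v)D_r(v')$.
\end{enumerate}

\begin{theorem}[Coverage and Covariance Estimation]\label{thm:band}
Suppose Assumption~\ref{as:bracket} holds and $\eps_M=M^{1/14}\eps\le1$. With a universal constant $C$,
\begin{align*}
 \big|\Pr(\|\widehat h-\theta\|\le\widehat c)-(1-\alpha)\big|&\le C\big(\eps_M+\sqrt{\log M/M}\big),\\
 \sup_{v,v'}\E\big|\widehat\Sigma(v,v')-\Sigma(v,v')\big|&\le C\sigma^2\big(\eps_M+M^{-1/2}\big).
\end{align*}
\end{theorem}

Whenever $\eps\to0$, letting $M$ grow slowly gives an asymptotically exact band and a covariance estimate whose error is $o_P(\sigma^2)$. With Theorem~\ref{thm:gcqrf}, this answers the variance estimation question of Zhou and Peng (2024) under Assumptions~\ref{as:feat}--\ref{as:shrink}.

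A band for a distribution function on $\mathbb R$ can also be inverted. Let $\widehat Q$ and $Q_\theta$ be the generalized inverses of $\widehat h$ and $\theta$. On the event of coverage,
\[
 \widehat Q(\tau-\widehat c\mid x)\le Q_\theta(\tau\mid x)\le\widehat Q(\tau+\widehat c\mid x)\qquad\text{for all }\tau\text{ and all }x\in\mathcal X_0 .
\]

\section{Discussions}\label{sec:disc}

Honesty has served two purposes in the theory of forests: it controls the bias, and it ensures a dominant first order projection. For the curve-valued forests studied here, the second purpose needs no honesty. A new splitting criterion therefore inherits a Gaussian approximation and valid bands without a new analysis.

Our results do not address the first purpose. As in Mentch and Hooker (2016), Formentini et al.\ (2022) and Zhou and Peng (2024), the target is the mean prediction. This is unavoidable for arbitrary rules, since the mean in Proposition~\ref{prop:sharp} does not converge to the true value $1/2$. Inference for the true curve needs a separate bound on the bias of the rule in use.

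We treat the tuning parameters as deterministic, and we do not cover bootstrap samples or $s\asymp n$. The exponent $1/14$ and the powers of $\log n$ have not been optimized, and the bounds are not numerically informative at moderate sample sizes. In high dimension, Corollary~\ref{cor:any} reduces Gaussianity to a lower bound on the overlap $\nu$. Finding such bounds in sparse models is a natural next step.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. \emph{Ann. Statist.} 47, 1148--1178.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Bladt, M. and Lemvig, R. F. (2026). Random jump forests. arXiv:2610.32498.
\item Breiman, L. (2001). Random forests. \emph{Machine Learning} 45, 5--32.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. \emph{Stochastic Process. Appl.} 126, 3632--3651.
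\item Formentini, S., Liang, W. and Zhu, R. (2022). Confidence band estimation for survival random forests. arXiv:2204.12038v1.
\item Heilig, C. and Nolan, D. (2001). Limit theorems for the infinite-degree U-process. \emph{Statist. Sinica} 11, 289--302.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Ishwaran, H., Kogalur, U. B., Blackstone, E. H. and Lauer, M. S. (2008). Random survival forests. \emph{Ann. Appl. Stat.} 2, 841--860.
\item Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. \emph{J. Amer. Statist. Assoc.} 101, 578--590.
\item Lo, S.-H. and Singh, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. \emph{Probab. Theory Related Fields} 71, 455--465.
\item Meinshausen, N. (2006). Quantile regression forests. \emph{J. Mach. Learn. Res.} 7, 983--999.
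\item Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. \emph{J. Mach. Learn. Res.} 17(26), 1--41.
\item Minsker, S. and Yao, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.
\item N\"af, J., Emmenegger, C., B\"uhlmann, P. and Meinshausen, N. (2023). Confidence and uncertainty assessment for distributional random forests. arXiv:2302.05761.
\item Neumeyer, N., Rabe, J. and Trabs, M. (2025). Asymptotic confidence bands for centered purely random forests. arXiv:2511.13199.
\item Peng, W., Coleman, T. and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. \emph{Electron. J. Stat.} 16, 232--292.
\item Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.
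\item Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 146--163.
\item Ritzwoller, D. M. and Syrgkanis, V. (2026). Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860, version of July 2026.
\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.
\item Shorack, G. R. and Wellner, J. A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.
\item Song, Y., Chen, X. and Kato, K. (2019). Approximating high-dimensional infinite-order U-statistics: statistical and computational guarantees. \emph{Electron. J. Stat.} 13, 4794--4848.
\item Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113, 1228--1242.
\item Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
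\item Zhou, S. and Peng, L. (2024). Global censored quantile random forest. arXiv:2410.12209.
\end{list}}

\appendix
\section*{Supplement: Proofs}

We prove the lower bounds first. Sections A--C use Theorem~\ref{thm:gauss} only through its statement.

\section{Proof of Theorem~\ref{thm:proj}}

The measures $\nu\le\theta$ have mass at most one. They have no atoms, by Assumption~\ref{as:cont} and because $w=0$ on censored observations.

For $H=(t,t']$, write $h(H)=h(t')-h(t)$ and $g(z;H)=g(z;t')-g(z;t)$. The weights are nonnegative, so $h(H)\ge W_1I(Y_1\in H)$. Conditioning on $Z_1$ gives
\[
 g(Z;H)+\theta(H)\ \ge\ w(Z)\,I(Y\in H).
\]
Multiply by $s\,w(Z)I(Y\in H)$, take expectations and apply the Cauchy--Schwarz inequality:
\[
 \nu(H)\le\{s\,\E g(Z;H)^2\}^{1/2}\,\nu(H)^{1/2}+\theta(H)^2 .
\]
For nonnegative numbers, $x^2\le bx+c^2$ implies $x\le b+c$. Therefore
\begin{equation}\label{eq:key}
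 \nu(H)^{1/2}\le\{s\zeta_1(t,t)\}^{1/2}+\{s\zeta_1(t',t')\}^{1/2}+\theta(H).
\end{equation}

Let $E_u=\{t:s\zeta_1(t,t)\le u^2\}$. We may assume $u\le1/2$. Put $J=\lceil1/(2u)\rceil\le1/u$, and divide the line into $J$ intervals of $\theta$-mass at most $1/J\le2u$. If $t<t'$ belong to $E_u$ and lie in the same interval, then \eqref{eq:key} gives $\nu((t,t'])\le16u^2$. Let $t$ and $t'$ approach the infimum and supremum of the part of $E_u$ in that interval. Since $\nu$ has no atoms, that part has $\nu$-mass at most $16u^2$. Summing over the intervals gives $\nu(E_u)\le16u$.

If $u<\nu(\mathcal T)/16$, then $\mathcal T\not\subset E_u$. This proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:forest}}

The first lemma is a version of the potential nearest neighbor argument of Lin and Jeon (2006). Put
\[
 v_0=\frac{80(k+\ell)}{c_0s},\qquad A_x=\Big\{x'\in[0,1]^p:\prod_j|x_j'-x_j|\le v_0\Big\},\qquad K=\frac{80eC_0}{c_0}(k+\ell)(2\ell)^p .
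\]

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{as:feat} and~\ref{as:leaf}, $s\Pr(X\in A_x)\le K$. With probability at least $1-n^{-4}$, all observations in the leaf of $x$ have their features in $A_x$.
\end{lemma}

\begin{proof}
Let $\lambda=1/\ell$. Since $v_0\ge1/n$, Markov's inequality gives
\[
 \mathrm{vol}(A_x)\le v_0^{1-\lambda}\prod_j\int_0^1|u-x_j|^{\lambda-1}du\le e\,v_0(2\ell)^p .
\]
This proves the first claim. For the second, we may assume $v_0<1$, so that $s\ge2$. If $X_i$ is in the leaf of $x$, so is the box spanned by $x$ and $X_i$. That box then holds at most $k$ other uncensored observations. Given $X_i\notin A_x$, their number is binomial with mean at least $(s-1)c_0v_0\ge40(k+\ell)$. By Chernoff's bound, it is at most $k$ with probability at most $n^{-5}$. Now sum over $i$.
\end{proof}

\emph{Bracketing.} Let $F_j(u)\le s$ be the expected number of splits on feature $j$ with threshold below $u$. Divide the $j$-th axis into at most $2ps/\eta+1$ intervals on which $F_j$ varies by at most $\eta/(2p)$. A product of such intervals lies in a single leaf except with probability $\eta/2$.

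Choose a point $x_0$ in each product. Divide the time axis into at most $2/\eta+1$ intervals of $\theta_{x_0}$-mass at most $\eta/2$. On each resulting cell, the expected oscillation of $h$ is at most $\eta$. The number of cells is at most $(n/\eta)^a$, with $a$ depending only on $p$.

\emph{Part 1.} Let $\nu_x$ be the overlap measure at $x$. By Lemma~\ref{lem:local} and the Cauchy--Schwarz inequality, every Borel set $E$ satisfies
\begin{equation}\label{eq:thetanu}
 \theta_x(E)\le s\,\E\{w(Z)I(X\in A_x,Y\in E)\}+n^{-4}\le\{K\nu_x(E)\}^{1/2}+n^{-4}.
\end{equation}
The claim is trivial if $\mu<2n^{-4}$. Otherwise, \eqref{eq:thetanu} gives $\sup_{x\in\mathcal X_0}\nu_x(\mathcal T)\ge\mu^2/(4K)$. Theorem~\ref{thm:proj} then gives $s\,r_{1n}^2\ge c\mu^4/K^2$, and we substitute this in \eqref{eq:eps}.

\emph{Part 2.} Take $E_n=E_u$ with $u=1/(K\ell)$. By \eqref{eq:thetanu} and Theorem~\ref{thm:proj}, $\theta_x(E_n)\le4\ell^{-1/2}+n^{-4}$. For $t\notin E_n$, apply \eqref{eq:corridor} to the single index $(x,t)$, for which $\eps^{14}\le K^2\ell^{12}/m\le C/\ell$. \qed

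\emph{The bound on $\mu$.} Suppose splits leave an event in each child and $s$ is large. By Lemma~\ref{lem:local} and Markov's inequality, with probability at least $1/2$ the leaf of $x$ has an event and at most $4K$ observations. Its Nelson--Aalen estimator then has a jump of at least $1/(4K)$. So each censored curve in Section~\ref{sec:model} has expected total mass at least $c/\{K(1+\log k)\}$.

\section{Proof of Theorem~\ref{thm:gcqrf}}

We construct a sum of independent terms whose covariance with the tree is large, whichever leaf is selected. The union bound over leaves follows Wager and Walther (2015). The principle that a selection of low information cannot bias many statistics is familiar from Russo and Zou (2016).

Constants may depend on $P_x$, $p$, $c_0$, $C_0$, $C_1$, $\tau_L$ and $\tau_U$. Here $K\asymp k\ell^p$. Let $J=\lceil C_2\ell^{p+2}\rceil$, with $C_2$ chosen below. Take $\tau_L=\tau_0<\dots<\tau_J=\tau_U$ such that the numbers $u_j=-\log(1-\tau_j)$ are equally spaced. Put $t_j=Q(\tau_j)$, so that $\Lambda(t_j)=u_j$. For a quantile curve $h$, define $\Delta(h)\in\mathbb R^J$ by
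\[
 \Delta_j(h)=\Lambda'(t_j)\{h(\tau_j)-t_j\}-\Lambda'(t_{j-1})\{h(\tau_{j-1})-t_{j-1}\}.
\]

For $O=(Y,\delta)\sim P_x$, let $\mathcal M(t)=\delta I(Y\le t)-\Lambda(t\wedge Y)$ be the counting process martingale. Put $y(t)=P_x(Y\ge t)$ and
\[
 \psi_j(O)=\int_{(t_{j-1},t_j]}\frac{d\mathcal M}{y},\qquad \psi=(\psi_1,\dots,\psi_J).
\]
We have $\E\psi_j^2=\int_{t_{j-1}}^{t_j}d\Lambda/y$, and $y$ is bounded away from zero on $[0,t^*]$. Hence
\begin{equation}\label{eq:psi}
 \E\psi=0,\qquad c/J\le\E\psi_j^2\le C/J,\qquad |\psi|_1\le C,
\end{equation}
where $|\cdot|_q$ denotes the $\ell_q$ norm on $\mathbb R^J$.

\begin{lemma}\label{lem:fixed}
Let $k/C_1\le r\le q\le\min(2K,n)$, and let $O_1,\dots,O_q$ be i.i.d.\ from $P_x$. Put $S_i=\sum_{i'\le i}\psi(O_{i'})$. Let $h_r$ be the curve \eqref{eq:quantile} computed from $O_1,\dots,O_r$. If $C_2$ is large enough, then for large $n$, with probability at least $1-n^{-2p-4}$,
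\[
 |\Delta(h_r)+S_r/r|_\infty\le C(\ell/k)^{3/4},\qquad \langle S_r,S_q\rangle\ge c_1r ,
\]
where $c_1>0$ is a constant.
\end{lemma}

\begin{proof}
Each bound below fails with probability at most $n^{-2p-8}$ when its constant is large enough, and we use $O(n^2)$ such bounds. We use Bernstein's inequality for martingales (Shorack and Wellner, 1986, Appendix~B). It states that a martingale started at zero, with jumps at most $b$ and predictable variation at most $d$, stays within $C(\sqrt{du}+bu)$ of zero with probability at least $1-2e^{-u}$.

\emph{First claim.} This is a Bahadur representation in the manner of Lo and Singh (1986). Put $\rho=\sqrt{\ell/r}$ and $\Xi(t)=r^{-1}\sum_{i\le r}\int_0^td\mathcal M_i/y$. Let $\widehat y$ be the proportion at risk. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\sup|\widehat y-y|\le C\rho$. On that event, for $t\le t^*$,
\[
 \widehat\Lambda(t)-\Lambda(t)-\Xi(t)=\frac1r\sum_{i\le r}\int_0^t\Big(\frac1{\widehat y}-\frac1y\Big)I(|\widehat y-y|\le C\rho)\,d\mathcal M_i .
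\]
The right side is a martingale with jumps at most $C\rho/r$ and predictable variation at most $C\rho^2/r$. It is therefore $O(\rho^2)$, uniformly in $t\le t^*$.

The same inequality gives $\sup_{t\le t^*}|\Xi(t)|\le C\rho$. For any fixed $C'$, it also gives $|\Xi(t)-\Xi(t_j)|=O(\rho^{3/2})$ on the window $|t-t_j|\le C'\rho$. On this window, Taylor's formula yields
\[
 \widehat\Lambda(t)=u_j+\Lambda'(t_j)(t-t_j)+\Xi(t_j)+O(\rho^{3/2}).
\]
Choose $C'$ so that $t_j-\Xi(t_j)/\Lambda'(t_j)$ lies in the middle half of the window. Since $h_r(\tau_j)$ is the first time that the nondecreasing function $\widehat\Lambda$ reaches $u_j$,
\[
 \Lambda'(t_j)\{h_r(\tau_j)-t_j\}=-\Xi(t_j)+O(\rho^{3/2}).
\]
Finally, $\Xi(t_j)-\Xi(t_{j-1})$ is the $j$-th coordinate of $S_r/r$.

\emph{Second claim.} Put $b_i=2S_{i-1}$ for $i\le r$ and $b_i=S_r$ for $i>r$. Then
\[
 \langle S_r,S_q\rangle=\sum_{i\le r}|\psi(O_i)|_2^2+\sum_{i\le q}\langle\psi(O_i),b_i\rangle .
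\]
By \eqref{eq:psi} and Hoeffding's inequality, the first sum is at least $2c_1r$. For large $n$ we have $r\ge J\ell$, so Bernstein's inequality gives $\max_i|b_i|_\infty\le C\sqrt{r\ell/J}$.

Replace $b_i$ by zero whenever it violates this bound. Since $b_i$ depends only on earlier observations, the second sum becomes a martingale with increments at most $C\sqrt{r\ell/J}$. By Azuma's inequality, its absolute value is at most
\[
 C\ell\sqrt{qr/J}\le Cr\sqrt{\ell^{p+2}/J}\le Cr/\sqrt{C_2}.
\]
Neither $c_1$ nor this $C$ depends on $C_2$. So the bound is at most $c_1r$ when $C_2$ is large.
\end{proof}

Now consider a tree grown on $Z_1,\dots,Z_s$, and put $A=A_x\cap\mathcal N$. By maximal coupling given $X_i$, attach to each $Z_i$ a variable $O_i'\sim P_x$ that is independent of $X_i$ and satisfies
\[
 \Pr\{O_i'\ne(Y_i,\delta_i)\mid X_i\}\le k^{-3}\qquad\text{when }X_i\in\mathcal N .
\]
The pairs $(Z_i,O_i')$ are i.i.d. Define
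\[
 S^*=\sum_{i=1}^sI(X_i\in A)\,\psi(O_i').
\]
Then $\E S^*=0$, $\E(S_j^*)^2\le CK/J$ and $\E|S^*|_1^2\le CJK\le Ck\ell^{2p+2}$.

Let $\mathcal E$ be the event on which the following hold.
\begin{enumerate}
\item The set $\mathcal I=\{i:X_i\in A\}$ has at most $2K$ elements, and $O_i'=(Y_i,\delta_i)$ for $i\in\mathcal I$.
\item The leaf of $x$ has at least $k/C_1$ observations, all indexed by $\mathcal I$.
\item For every $\mathcal R\subset\mathcal I$ of size at least $k/C_1$ that is cut out by a box, Lemma~\ref{lem:fixed} holds for $(O_i')_{i\in\mathcal I}$, listed with $\mathcal R$ first and with $r=|\mathcal R|$.
\end{enumerate}
The first fails with probability at most $e^{-K/3}+Kk^{-3}$. The second fails with probability at most $k^{-3}+n^{-4}$. For the third, condition on the features, with $|\mathcal I|\le2K$. The $O_i'$ remain i.i.d., and boxes cut out at most $(s+1)^{2p}$ sets, so the failure probability is at most $Cn^{-4}$. Since $k\le C_1n$, we obtain $\Pr(\mathcal E^c)\le C\ell^p/k^2$.

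On $\mathcal E$, the leaf is one of the sets $\mathcal R$, so
\[
 -\langle\Delta(h),S^*\rangle\ge c_1-C(\ell/k)^{3/4}|S^*|_1 .
\]
In all cases, $|\langle\Delta(h),S^*\rangle|\le C|S^*|_1$. The Cauchy--Schwarz inequality now gives
\[
 -\E\langle\Delta(h),S^*\rangle\ge c_1\Pr(\mathcal E)-C\sqrt k\,\ell^{p+1}\big\{(\ell/k)^{3/4}+\ell^{p/2}/k\big\}.
\]
Because $k\ge\ell^{4p+8}$, the right side tends to $c_1$.

On the other hand, $S^*$ is a centered sum over observations. For every $\tau$ and $j$,
\[
 |\E\,h(\tau)S_j^*|=s\,\big|\E\,g(Z_1;\tau)I(X_1\in A)\psi_j(O_1')\big|\le C\sqrt s\,r_{1n}\sqrt{K/J}.
\]
Summing over $j$ gives $c_1/2\le C\sqrt s\,r_{1n}\sqrt{JK}$ for large $n$. This is the claimed lower bound. The bound on $\eps$ follows from \eqref{eq:eps} with $a=1$, because $h$ is nondecreasing. \qed

\section{Proof of Theorem~\ref{thm:gauss}}

Constants in this section are universal. Decompose $\HH=H_1+H_2+H_3$, where
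\[
 H_1=\frac sn\sum_{i=1}^ng(Z_i;\cdot),\qquad H_2=Uh-\theta-H_1,\qquad H_3=\widehat h-Uh .
\]
The next lemma is a variant of Theorem~1.1 of Ritzwoller and Syrgkanis (2026). The short proof uses their decoupling by random permutation, applied to blocks of observations.

\begin{lemma}\label{lem:rem}
For $q\ge2$ and every $v$, $\|H_2(v)\|_{L^q}\le6q\,s\lceil\log_2s\rceil/n$.
\end{lemma}

\begin{proof}
Let $f_j=\E\{h(v)\mid Z_1,\dots,Z_j\}-\theta(v)$, and let $U_j$ be its U-statistic of degree $j$. Then $H_2(v)=U_s-sU_1$. For $i+j\le s$, the difference $U_{i+j}-U_i-U_j$ is the average of
\[
 d(S,S')=f_{i+j}(Z_S,Z_{S'})-f_i(Z_S)-f_j(Z_{S'})
\]
over disjoint sets with $|S|=i$ and $|S'|=j$. We have $|d|\le3$, and $d$ has mean zero given either block.

Put $r=\lfloor n/(i+j)\rfloor$, and fix disjoint blocks $S_1,\dots,S_r,S_1',\dots,S_r'$ of these sizes. Averaging over permutations of the data and applying Jensen's inequality gives
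\[
 \|U_{i+j}-U_i-U_j\|_{L^q}\le r^{-2}\Big\|\sum_{b,b'}d(S_b,S'_{b'})\Big\|_{L^q}.
\]
Martingale differences satisfy $\|\sum\xi_b\|_{L^q}^2\le q\sum\|\xi_b\|_{L^q}^2$ (Rio, 2009). Applying this in $b$ and then in $b'$ bounds the right side by $3q/r\le6q(i+j)/n$. Now halve $s$ repeatedly until all parts equal one. Each of the $\lceil\log_2s\rceil$ rounds costs at most $6qs/n$.
\end{proof}

Hoeffding's (1963) representation of a U-statistic as an average of i.i.d.\ means gives a Bernstein inequality. If $|f|\le1$, then with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bern}
 |Uf-\E f|\le C\big\{(\E f^2\,us/n)^{1/2}+us/n\big\}.
\end{equation}

Call two real random variables \emph{$(\kappa,\gamma)$-close} if they can be coupled so that they differ by more than $\kappa$ with probability at most $\gamma$. Let $\Psi(w)=\max_{j\le d}(\mu_j+w_j)$, where $d\ge2$ and the shifts $\mu_j$ are arbitrary. We use Theorems~3.1 and~3.2 and Lemma~2.2 of Chernozhukov et al.\ (2016). The first two are stated in coupling form by Strassen's theorem.
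\begin{itemize}
\item[(G1)] Let $\xi_i\in\mathbb R^d$ be independent and centered, with finite third moments. Let $\xi_i^*$ be independent centered Gaussian vectors with the same covariances. Put $\phi(w)=|w|_\infty^3I(|w|_\infty>\kappa/\log d)$. Then $\Psi(\sum\xi_i)$ and $\Psi(\sum\xi_i^*)$ are $(C\kappa,\gamma)$-close, with
\[
 \gamma=C\kappa^{-3}\log^2d\,\Big\{\max_j\sum_i\E|\xi_{ij}|^3+\sum_i\E\phi(\xi_i)+\sum_i\E\phi(\xi_i^*)\Big\}.
\]
\item[(G2)] If the covariances of centered Gaussian vectors $G,G'$ differ entrywise by at most $\Delta$, then $\Psi(G)$ and $\Psi(G')$ are $(\kappa,C\kappa^{-1}\sqrt{\Delta\log d})$-close.
\item[(G3)] If every coordinate of a Gaussian vector $G$ has standard deviation at least $\sigma_0>0$, then $\Pr(|\Psi(G)-u|\le\kappa)\le C\kappa\sqrt{\log d}/\sigma_0$ for all $u$.
\end{itemize}

We may assume that $\eps$ is below a small universal constant. By \eqref{eq:sigma}, $\eps\ge m^{-1/14}\ge1/n$. Set
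\[
 \kappa=\eps^2\sigma/L=L^4\eps^{-5}/m,\qquad \Phi(w)=\sup_v\max\{f_1(v)-w(v),\ w(v)-f_2(v)\}.
\]
We write $\approx$ for $(C\kappa,C\eps)$-closeness and show that $\Phi(\HH)\approx\Phi(\GG)$.

\emph{Step 1: discretization.} Take $\eta=n^{-2}$ in Assumption~\ref{as:bracket}. This gives $N\le e^{3L}$ cells. Let $\pi$ map each index to a fixed representative of its cell. If $o$ is the oscillation of $h$ on a cell, then $\HH$ oscillates there by at most $\widehat o+\E o$. Apply \eqref{eq:bern} to $o$, and then Bernstein's inequality to $\widehat o$ given the data. With probability at least $1-C/n$,
\[
 \|\HH-\HH\circ\pi\|\le CL/m\le C\kappa .
\]
On any cell of level $\eta$, we have $\E\{\GG(v)-\GG(v')\}^2\le2\eta$. By Dudley's theorem, $\GG$ has a bounded version, and
\begin{equation}\label{eq:dudley}
 \E\|\GG-\GG\circ\pi\|\le C\int_0^{\sqrt2/n}\sqrt{a\log(2n/r^2)}\,dr\le C\sqrt L/n .
\end{equation}
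This is at most $C\eps\kappa$. So it suffices to compare the two processes on the representatives. There, $\Phi(w\circ\pi)$ is a function $\Psi$ of $(w,-w)$, with $d=2N\le e^{4L}$. In Steps 2 and 3, all processes are composed with $\pi$.

\emph{Step 2: the remainder.} Lemma~\ref{lem:rem} with $q=4L$, Markov's inequality and a union bound give $\|H_2\|\le CL^2/m\le C\kappa$ with probability at least $1-1/n$.

\emph{Step 3: Gaussian replacement.} Given the data, $H_3$ is a sum of $B$ independent centered vectors bounded by $1/B$. Its covariance is $\widehat\zeta/B$, where, with $\bar h=h-\theta$,
\[
 \widehat\zeta(v,v')=U\{\bar h(v)\bar h(v')\}-U\bar h(v)\,U\bar h(v').
\]
The kernels here are bounded by one and have second moments at most $B\sigma^2$. By \eqref{eq:bern} with $u=7L$, with probability at least $1-C/n$,
\begin{equation}\label{eq:cov}
 \max_{v,v'}|\widehat\zeta-\zeta_s|/B\le C(\sigma\sqrt L/m+L/m^2)\le C\sigma^2\eps^7L^{-9/2}.
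\end{equation}

We apply (G1) twice: to $H_3$ given data satisfying \eqref{eq:cov}, and to $H_1$. In both cases the summands are bounded by some $\beta\le1/m$, and each coordinate of the sum has variance at most $C\sigma^2$. The first term in $\gamma$ is thus at most $CL^2\sigma^2/(m\kappa^3)=C\eps$.

Since $\eps$ is small, $\kappa/\log d\ge100L^3\beta$. Hence $\phi(\xi_i)=0$, and the Gaussian tail bound gives $\E\phi(\xi_i^*)\le C\beta^3e^{-10L}$. In both cases, $\beta^3$ times the number of summands is at most $n$. Also $L^2\kappa^{-3}\le n^3$. So the remaining terms in $\gamma$ are at most $C/n$.

Let $G_1$ and $G_3$ be centered Gaussian vectors with covariances $s^2\zeta_1/n$ and $\zeta_s/B$, independent of each other and of the data. Condition on the data and treat $H_1$ as a shift. By (G1), (G2) and \eqref{eq:cov},
\[
 \Phi(H_1+H_3)\approx\Phi(H_1+G_3).
\]
Next condition on $G_3$ and treat it as a shift. By (G1), $\Phi(H_1+G_3)\approx\Phi(G_1+G_3)$. Together with Steps 1 and 2, this gives
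\[
 \Phi(\HH)\approx\Phi(\GG\circ\pi)\approx\Phi(\GG).
\]
Since $\kappa\le\eps\sigma$, this proves \eqref{eq:corridor}.

\emph{Step 4: anti-concentration.} Take $f_1=f_2=0$. For \eqref{eq:kolm}, it remains to show that
\begin{equation}\label{eq:anti}
 \sup_u\Pr\big(\big|\|\GG\circ\pi\|-u\big|\le C\kappa\big)\le C'\eps .
\end{equation}
Since $\eps$ is small, $C\kappa\le\eps\sigma$. Also, some representative has standard deviation at least $\sigma-\sqrt2/n\ge\sigma/2$. If $u\le2\eps\sigma$, this coordinate alone gives the bound.

Let $u>2\eps\sigma$. The coordinates with standard deviation below $\sigma_0=\eps\sigma/(3\sqrt L)$ all stay within $\eps\sigma$ of zero, except with probability $2/n$. They then play no part in the event. For the other coordinates, (G3) gives the bound $C\kappa\sqrt L/\sigma_0\le C'\eps$. \qed

\section{Proof of Theorem~\ref{thm:band}}

Match the observations in a pair of groups by position. Then $\sqrt M D_r$ is the centered IDUP with kernel $(1+h-h')/2$, where $h'$ is the tree in the second group. It is based on $n'=n/(2M)$ pairs and $B/(2M)$ subsamples. Its covariances $\zeta_1$ and $\zeta_s$ are half those of $h$, so its Gaussian counterpart has covariance $M\Sigma$.

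For this process, Assumption~\ref{as:bracket} holds with exponent $a\log n/\log n'$, so $L$ is unchanged. Its value of $\eps$ is therefore $2^{1/7}\eps_M$. The $D_r$ are i.i.d.

\emph{Coverage.} Let $F$ be the distribution function of $\|\GG\|$. Put $\gamma=C\eps_M+\sqrt{\log M/M}$. By Theorem~\ref{thm:gauss} and the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of the $\|D_r\|$ is uniformly within $\gamma$ of $F$, except with probability $2/M^2$. On that event,
\[
 F^{-1}(1-\alpha-\gamma)\le\widehat c\le F^{-1}(1-\alpha+\gamma),
\]
with the values $\mp\infty$ at levels outside $(0,1)$. These bounds are deterministic. By \eqref{eq:dudley} and \eqref{eq:anti}, any jump of $F$ is at most $C\eps$. Applying \eqref{eq:kolm} at the two bounds proves the first claim.

\emph{Covariance.} Consider any process as in Theorem~\ref{thm:gauss} with $\eps\le2$. Then $L/m\le C\eps\sigma$, so Lemma~\ref{lem:rem} gives $\|H_2(v)\|_{L^4}\le C\eps\sigma$. Expanding fourth moments gives
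\[
 \E H_1(v)^4\le3\sigma^4+\sigma^2/m^2,\qquad
 \E H_3(v)^4\le3\,\E\widehat\zeta(v,v)^2/B^2+\sigma^2/B^2 .
\]
Since $0\le\widehat\zeta(v,v)\le U\{\bar h(v)^2\}$, we have $\E\widehat\zeta(v,v)^2\le B^2\sigma^4+(s/n)B\sigma^2$. Hence $\E\HH(v)^4\le C\sigma^4$.

The processes $H_1,H_2,H_3$ are uncorrelated, and $\Cov H_3=\{\zeta_s-\Cov(Uh)\}/B$. Since $1/B\le\eps$, it follows that $|\Cov\HH-\Sigma|\le C\eps\sigma^2$ entrywise.

Apply these two bounds to $\sqrt MD_r$. Then $\widehat\Sigma(v,v')$ has bias at most $C\eps_M\sigma^2$ and variance at most $C\sigma^4/M$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}

For i.i.d.\ random signs $\xi_i$, put $f=\frac12+\frac12\cos(s^{-1/2}\sum_{i\le s}\xi_i)$. Expanding $\prod_i\exp(\mathrm i\,\xi_i/\sqrt s)$ gives $\E f\to(1+e^{-1/2})/2$ and
\[
 Uf-\E f=\frac{\cos^s(s^{-1/2})}2\sum_{j\ge2,\ j\text{ even}}(-1)^{j/2}\tan^j(s^{-1/2})\binom sj\Pi_j ,
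\]
where $\Pi_j$ is the average of all products of $j$ distinct signs among $\xi_1,\dots,\xi_n$. This is the Hoeffding decomposition of $Uf$. It has no first order term, and the terms with $j\ge4$ have total variance at most $(s/n)^4$. Since $n\Pi_2\rightsquigarrow\chi_1^2-1$,
\begin{equation}\label{eq:chi}
 \frac ns(Uf-\E f)\rightsquigarrow\frac{1-\chi_1^2}{4\sqrt e}.
\end{equation}
Adding to $f$ a kernel with second moment $O(s^{-2})$ changes $Uf$ by a term of variance $O\{1/(sn)\}=o(s^2/n^2)$. The Monte Carlo error has variance at most $1/B=o(s^2/n^2)$. Neither affects \eqref{eq:chi}.

\emph{Part 1.} Let $\xi_i=2I(Y_i\le1/2)-1$. Call $X_i$ a candidate if the box spanned by $x$ and $X_i$ contains no other observation. Any candidate can be made the only observation in the leaf of $x$. To do so, cut just outside each side of its box in turn, omitting a cut if no observation in the current node lies beyond it. Then split the other nodes down to single observations.

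The rule draws a sign that is $+1$ with probability $f$, and selects a random candidate with that value of $\xi_i$. If there is none, it selects any candidate at random. The average of $h(x,1/2)$ over $\omega$ then equals $f$, unless all candidates have the same sign.

Let $R$ be the number of candidates. In a quadrant around $x$ that holds $r$ observations, the candidates are counted by the records of a random permutation. Their number is a sum of independent Bernoulli$(1/j)$ variables, $j\le r$. Moreover, $\prod_{j\le r}\{1-1/(2j)\}\le(r+1)^{-1/2}$. Each of the four quadrants holds at least $s/8$ observations, except with exponentially small probability. So all candidates have the same sign with probability $2\,\E2^{-R}=O(s^{-2})$. Part 1 now follows from \eqref{eq:chi}.

\emph{Part 2.} Take $\xi_i=X_i$ and $W_i=f\cdot(Y_i-Y_i^-)$, where $Y_i^-$ is the next smaller response, or zero if there is none. Then
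\[
 w(Z)=\E f\cdot\{1-(1-Y)^s\}/s,
\]
so $\nu(\mathcal T)\asymp1/s$ and $\theta(\mathcal T)$ is bounded away from zero.

The curve $h(t)$ is $f$ times the largest response not exceeding $t$, with value zero if there is none. Hence $\E\{h(t)-tf\}^2\le2/s^2$. Since $f$ has no first order term, $s\,r_{1n}^2\le2/s^2$. Theorem~\ref{thm:proj} gives the matching lower bound.

It follows that $\sigma^2\le2/(sn)+1/B$. By \eqref{eq:dudley} and the Gaussian maximal inequality,
\[
 \E\|\GG\|\le C\sqrt\ell\,(\sigma+1/n)=o(s/n).
\]
However, $(n/s)\HH(1)$ has the limit in \eqref{eq:chi}, which has no atom at zero. So the left side of \eqref{eq:kolm} tends to one. \qed

\end{document}
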